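# SLOPE outperforms bridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Weng and Maleki asked whether SLOPE outperforms bridge regression. They took an i.i.d. Gaussian design of fixed dimension, let the noise level tend to zero or infinity, and found in favour of LASSO and Ridge. We show that in high dimensions, at every fixed noise level, the comparison goes the other way, even when nothing is known about the signal.

Our main theorem allows any design with i.i.d. rows, well-conditioned second moments and slightly more than two moments, at any ratio of sample size to dimension. Every bridge estimator with exponent $q>1$ is asymptotically equal in $\ell_2$ to a SLOPE estimator with deterministic weights. So is every bounded, non-interpolating estimator with a symmetric convex penalty, and each of these also equals an estimator with a separable penalty. Consequently, one data-driven SLOPE estimator predicts as well as all of them. For Gaussian noise and symmetric, sub-Gaussian, non-Gaussian signals, it strictly outperforms optimally tuned Ridge on all these designs. Under i.i.d. Gaussian designs it strictly outperforms the entire bridge family, LASSO included.

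**Keywords:** bridge regression, heavy-tailed design, leave-one-out, mean square error, Ridge, SLOPE

## 1. Introduction

Consider the linear model
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{n\times p}$ has rows $a_1,\dots,a_n$, and $n$ is comparable to $p$. The signal $x$ is commonly estimated by
$$\hat x_f\in\arg\min_b\ \tfrac12\|y-Ab\|^2+f(b).\tag{1.2}$$
Bridge regression takes $f(b)=\gamma\sum_j|b_j|^q$ with $q\ge1$, which includes LASSO ($q=1$) and Ridge ($q=2$). SLOPE [4] takes the sorted $\ell_1$ norm
$$\|b\|_\lambda=\sum_j\lambda_j|b|_{(j)},\qquad \lambda_1\ge\dots\ge\lambda_p\ge0.$$
SLOPE and tuned LASSO both attain the minimax rate for sparse signals [3, 16], so rates cannot decide between the two families.

Wang, Weng and Maleki [21] therefore compared exact mean square errors (MSE) under i.i.d. Gaussian designs. As the noise vanishes, they found that LASSO is the best SLOPE estimator for signals without ties. As the noise diverges, they found that every bridge estimator with $q>1$ improves on SLOPE. Their simulations suggested the same picture for correlated and heavy-tailed designs, whose analysis they left open.

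Those limits keep the dimension and the shape of the weights fixed. In applications the noise level is fixed, the dimension is large, and the weights may be chosen from the data. We make the comparison in that setting. Our contributions are the following.

1. For general correlated and heavy-tailed designs, including those with $p>n$, SLOPE reproduces the *coefficient vector* of every bridge estimator with $q>1$. It does the same for every symmetric convex penalty satisfying a regularity condition. Separable penalties have this property too (Theorem 1).
2. A single SLOPE estimator predicts at least as well as each of these competitors. It uses no knowledge of the signal, the noise or the design distribution (Theorem 2).
3. For non-Gaussian signals the improvement is strict at every noise level. We prove this against all linear estimators for general designs (Theorem 3), and against the whole bridge family for the Gaussian design of [21] (Theorem 4).

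***Related Works.*** The closest results concern i.i.d. Gaussian designs and rest on state evolution, which was developed for SLOPE in [5, 14, 21]. Hu and Lu [14] showed that the limiting SLOPE denoiser can be any odd, nondecreasing, 1-Lipschitz function, and derived the optimal weights. Their weights require the signal distribution, and they identify blind designs as the next step. Celentano [7] showed that symmetric penalties behave like separable ones in the sequence model and under i.i.d. Gaussian designs. For that design, these two papers essentially contain Theorem 1 at the level of limiting risks.

Numerical methods for choosing weights appear in [6, 22]. Lower bounds for convex penalties are proved in [8] for Gaussian designs, and in [17] for separable penalties under rotationally invariant designs. Universality results such as [13] reach non-Gaussian designs with independent entries.

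Our proofs of Theorems 1–3 use neither state evolution nor comparison with a Gaussian design. They rely on leaving out one observation, a classical device [10] whose high-dimensional form usually requires smoothness and strong convexity [11]. We need only the *sign* of the left-out residual, and this lets us treat SLOPE when $p>n$. The rounding of weights in Lemma 6 follows an idea from ordered optimization [9], and Lemma 7 uses a formula from [15]. The isotonic projection in Section 4.5 is the one used in [12] to design loss functions.

***Notations.*** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $[n]=\{1,\dots,n\}$. The cone of nonincreasing nonnegative vectors is $\mathcal K$, and $b^\downarrow\in\mathcal K$ is the sorted vector of absolute values of $b$.

A *penalty* is a lower semicontinuous convex function $f:\mathbb R^p\to[0,\infty]$ with $f(0)=0$. It is *symmetric* if it is invariant under permutations and sign changes. A nonzero symmetric penalty is coercive, so (1.2) has a solution.

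Limits are taken as $n\to\infty$. The objects $p,x,f,\lambda$ and the law of the rows may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

Section 2 states the results, Section 3 discusses their limitations, and Section 4 contains the proofs.

## 2. Main Results

Fix constants $\kappa\ge1$ and $s>2$.

**Assumption 1 (Linear scaling).** We have $\kappa^{-1}\le n/p\le\kappa$, and $x$ is deterministic with $\|x\|^2\le\kappa p$.

**Assumption 2 (Design).** The rows $a_i$ are i.i.d., and for every unit vector $v$,
$$\mathbb E(\sqrt n\,a_1^\top v)^2\ge\kappa^{-1},\qquad \mathbb E|\sqrt n\,a_1^\top v|^s\le\kappa .$$

**Assumption 3 (Noise).** The $z_i$ are i.i.d. and independent of $A$. Their law is fixed, with mean zero, variance $\sigma_z^2$, finite $s$-th moment, and a continuous, strictly increasing distribution function.

Assumption 1 requires neither sparsity nor the absence of ties. Assumption 2 imposes no independence within a row. By Rosenthal's inequality, it holds with $s=5/2$ for all four designs simulated in [21], including the correlated design with $t_3$ entries. Assumption 3 allows heavy tails but requires full support.

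Put $\Sigma=n\,\mathbb Ea_1a_1^\top$ and define the out-of-sample prediction error
$$\mathrm{PE}(b)=\tfrac1p(b-x)^\top\Sigma(b-x).$$
This is the MSE when $\Sigma=I$. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

### 2.1 An equivalence theorem for SLOPE

**Definition 1.** A deterministic sequence of symmetric penalties $f$, with a measurable choice of $\hat x_f$, is *regular* if:

- **(R1)** $\|\hat x_f\|=O_P(\sqrt p)$;
- **(R2)** $\#\{i:|y_i-a_i^\top\hat x_f|\le t_n\}=o_P(n)$ for every sequence $t_n\to0$.

Thus a regular estimator has bounded error and does not interpolate a positive fraction of the data.

**Proposition 1.** *Under Assumptions 1–3, a symmetric penalty $f$ is regular in each of the following cases.*

*(i) $f-\frac\mu2\|\cdot\|^2$ is convex for a fixed $\mu>0$.*

*(ii) $f$ is arbitrary and $1/\lambda_{\min}(\sum_{i\ge2}a_ia_i^\top)=O_P(1)$.*

*(iii) $f=\gamma_n\|\cdot\|_q^q$, with $q\in(1,2]$ fixed and $\inf_n\gamma_n>0$.*

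**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $f$ be regular, or let $f=\gamma_n\|\cdot\|_q^q$ with $q\in(1,\infty)$ fixed and $\inf_n\gamma_n>0$.*

*(a) There are deterministic weights $\lambda\in\mathcal K$ such that, uniformly over all SLOPE solutions $\hat x_\lambda$ with these weights,*
$$\tfrac1p\|\hat x_\lambda-\hat x_f\|^2\xrightarrow{P}0.$$

*(b) The same holds with $\|b\|_\lambda$ replaced by a deterministic separable penalty $\sum_j\rho_n(b_j)$, where $\rho_n$ is even and convex.*

The proofs are in Sections 4.1 and 4.2.

**Remark 1.** The weights depend on $f$, on $x$ and on the distribution of the data, but not on the observed data. By (a), none of these bridge estimators has asymptotically smaller MSE than the best SLOPE estimator. By (b), non-separability gives a regular penalty no advantage over the best separable one. This extends the conclusion of [7] to correlated and heavy-tailed designs.

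**Remark 2.** Matching coefficients is much stronger than matching fitted values, and it is impossible for arbitrary deterministic data. Take $A=I_n\otimes(2,1)$, $x=(2,1,2,1,\dots)$ and $z=0$. The MSE of Ridge tends to zero with $\gamma$, and LASSO can reproduce its fitted values exactly.

However, for every $\lambda$, averaging over blocks gives a SLOPE solution that is the same in each block. On such vectors the penalty is a two-dimensional sorted $\ell_1$ norm. Some solution therefore has its blocks on an axis or a diagonal, and its MSE is at least $1/4$.

### 2.2 A data-driven SLOPE estimator

Fix any sequence $\epsilon=\epsilon_n\to0$ with $1/\log n\le\epsilon\le1$. Let $\Lambda$ be the set of $\lambda\in\mathcal K$ such that:

- $\lambda_j$ depends on $j$ only through $\lfloor\log j/\log(1+\epsilon)\rfloor$;
- each $\lambda_j$ is at most $n^2$, and is either $0$ or $n^{-3}(1+\epsilon)^k$ for an integer $k\ge0$.

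An element of $\Lambda$ is a monotone map between two ordered sets of size $O(\epsilon^{-1}\log n)$. Hence
$$\log|\Lambda|\le C\epsilon^{-1}\log n\le C\log^2n.\tag{2.1}$$

Let $n_0=n-\lceil\sqrt n\rceil$. For $\lambda\in\Lambda$, let $\tilde x_\lambda$ be the minimum-norm SLOPE solution computed from the first $n_0$ observations. Define $\tilde x$ to be a candidate $\tilde x_\lambda$ that minimizes
$$\sum_{i>n_0}\min\{(y_i-a_i^\top\tilde x_\lambda)^2,\ \log n\}.\tag{2.2}$$

**Theorem 2.** *Under Assumptions 1–3,*
$$\mathrm{PE}(\tilde x)\le\min_{\lambda\in\Lambda}\mathrm{PE}(\tilde x_\lambda)+o_P(1).$$
*Moreover, for every $f$ as in Theorem 1,*
$$\mathrm{PE}(\tilde x)\le\mathrm{PE}(\hat x_f)+o_P(1).$$

The proof is in Section 4.3. The competitor $f$ may be designed with full knowledge of $x$ and of the distribution of the data, whereas $\tilde x$ sees only $(A,y)$.

### 2.3 Strict comparison with bridge regression

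We now draw the signal at random. The next assumption replaces the condition on $x$ in Assumption 1.

**Assumption 4 (Non-Gaussian signal).** The noise is $\mathcal N(0,\sigma_z^2)$ with $\sigma_z>0$. The $x_j$ are i.i.d. copies of a fixed symmetric sub-Gaussian variable $X$, independent of $(A,z)$. The variable $X$ is neither Gaussian nor identically zero.

Any sparse signal law, meaning one with $0<\mathbb P(X=0)<1$, satisfies the last condition. The condition is necessary, since Ridge is the posterior mean when $X$ is Gaussian.

Let
$$e_{\rm lin}(A)=\inf_{M\in\mathbb R^{p\times n}}\mathbb E[\mathrm{PE}(My)\mid A]$$
be the smallest risk of a linear estimator. It is attained by optimally tuned Ridge.

**Theorem 3.** *Under Assumptions 1–4, there is $c>0$ such that*
$$\mathbb P\big(\mathrm{PE}(\tilde x)\le e_{\rm lin}(A)-c\big)\to1 .$$

For the Gaussian design, let $e_q(\gamma)$ denote the limiting MSE of the bridge estimator with parameters $(q,\gamma)$; see Section 4.7.

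**Theorem 4.** *Let $A_{ij}\overset{i.i.d.}{\sim}\mathcal N(0,1/n)$ and $n/p\to\delta\in(0,\infty)$, and suppose Assumption 4 holds. There is $c>0$ such that*
$$\mathbb P\Big(\tfrac1p\|\tilde x-x\|^2\le\inf_{q\ge1}\inf_{\gamma>0}e_q(\gamma)-c\Big)\to1 .$$

The proofs are in Sections 4.4 and 4.5.

**Remark 3.** Symmetry of $X$ is no restriction in Theorem 4, because the signs of $x$ can be absorbed into the columns of $A$. The theorem applies to every sub-Gaussian $X$ unless $|X|$ is distributed as the absolute value of a centered, possibly degenerate, normal variable.

**Remark 4.** These results do not contradict the theorems of [21]. There, $p$ and the shape of $\lambda$ stay fixed while $\sigma_z$ tends to $0$ or $\infty$. Here $\sigma_z$ stays fixed, $p\to\infty$, and the shape of $\lambda$ adapts to the problem. The gap $c$ depends on $\sigma_z$. Theorem 3 shows that the advantage of Ridge at large noise does not survive this change of limits.

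## 3. Discussions

Once the weights are chosen from the data, SLOPE is at least as good as every regular symmetric convex method over a broad class of random designs. Several questions remain open.

(1) The results are asymptotic, and we have not obtained rates. Rates would require quantitative forms of (R2) and of the support condition on the noise.

(2) The estimator $\tilde x$ uses $n^{O(1/\epsilon_n)}$ SLOPE fits, where $\epsilon_n$ may vanish arbitrarily slowly. A practical search with the same guarantee would be valuable.

(3) We prove strict improvement over bridge estimators with $q\ne2$ only for i.i.d. Gaussian designs. For general designs, Theorem 2 gives the non-strict comparison for $q>1$. It covers full-sample LASSO whenever LASSO is regular.

## 4. Proof

Add an independent observation $(a_0,y_0)$ from the same model. Write
$$\ell_i(b)=\tfrac12(y_i-a_i^\top b)^2,\qquad L_I=\sum_{i\in I}\ell_i .$$
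Assumptions 1–3 and the inequalities of Minkowski and Paley–Zygmund give, for every fixed $b$,
$$\mathbb E\|a_0\|^s\le C,\qquad \mathbb E|y_0-a_0^\top b|^s\le C\Big(1+\frac{\|b\|^2}p\Big)^{s/2},\qquad \mathbb P\Big(|a_0^\top b|\ge \frac{c\|b\|}{\sqrt p}\Big)\ge c.\tag{4.1}$$
In particular, $\|y\|^2=O_P(n)$.

Suppose $\hat b$ minimizes $L_I+g$ over a convex set. First-order optimality gives, for every $b$ in that set,
$$L_I(b)+g(b)\ge L_I(\hat b)+g(\hat b)+\tfrac12\sum_{i\in I}\big(a_i^\top(b-\hat b)\big)^2.\tag{4.2}$$
Thus all minimizers have the same residuals on $I$. Three deterministic facts about sorted $\ell_1$ norms, Lemmas 5–7, are collected in Section 4.6.

### 4.1 Proof of Theorem 1

We prove a slightly stronger statement, which is also needed for Theorem 2.

**Theorem 5.** *Let $n_0\le n$ be deterministic with $n_0/n\to1$. Theorem 1 holds with $\lambda\in\Lambda$ when the SLOPE and separable estimators use only the first $n_0$ observations, while $\hat x_f$ uses all $n$.*

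In this section $f$ is regular. Bridge penalties are treated in Section 4.2.

#### 4.1.1 Sketch of the proof

Every symmetrically penalized estimator solves a SLOPE problem whose weights depend on the data. There are few essentially different weight vectors, so concentration lets us replace these weights by deterministic ones at a cost $o(n)$ in the objective. The two estimators then have nearly equal residuals.

To pass from residuals to coefficients, note that a residual has the same sign as the corresponding leave-one-out residual. Hence a new response almost never falls between the two predictions. The noise has full support, so the predictions must be close, and then so are the coefficients.

We now fix notation. Put
$$\omega=\max\{1-n_0/n,\ 1/\log n\},\qquad R=\log(1/\omega),$$
so that $R\to\infty$ and $R\le\log\log n$. Define
$$\mathcal B=\{b:\|b\|\le R\sqrt p\},\qquad G=\{i\in[n_0]:\|a_i\|\le\log n\}.$$
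For a penalty $g$, let $V_g(I)=\min_{\mathcal B}(L_I+g)$. Let $b^g(I)$ be the minimum-norm minimizer and $r^g(I)$ its residual vector. We write $\lambda$ in place of $g$ when $g=\|\cdot\|_\lambda$. Finally, $\|r\|_G^2=\sum_{i\in G}r_i^2$.

#### 4.1.2 Deleting observations

**Lemma 1.** *Let $\Psi$ be proper, lower semicontinuous and convex. Suppose $b^-$ minimizes $\Psi$ and $b$ minimizes $\Psi+\ell_i$. Put $r=y_i-a_i^\top b$ and $e=y_i-a_i^\top b^-$. Then $re\ge r^2$. If $\Psi$ is $\mu$-strongly convex, then also $|e|\le(1+\|a_i\|^2/\mu)|r|$.*

*Proof.* We have $ra_i\in\partial\Psi(b)$ and $0\in\partial\Psi(b^-)$. Monotonicity of the subdifferential gives
$$r(e-r)=r\,a_i^\top(b-b^-)\ge\mu\|b-b^-\|^2,$$
with $\mu=0$ in the general case. For the second claim, use $|e-r|\le\|a_i\|\,\|b-b^-\|$. ∎

**Lemma 2.** *For every deterministic sequence of penalties $g$, and $[n_0]\subseteq I\subseteq\{0,\dots,n\}$,*
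$$\|r^g(I)-r^g(G)\|_G=o_P(\sqrt n).$$

*Proof.* The vector $b^g(G\setminus\{i\})$ is independent of observation $i$, and it equals $b^g(G)$ when $i\notin G$. By Hölder's inequality and (4.1),
$$\mathbb E\sum_{i\in I\setminus G}\ell_i(b^g(G))\le CR^2\sum_{i=0}^n\mathbb P(i\notin G)^{1-2/s}\le CR^2\omega^{1-2/s}n=o(n).$$
Therefore
$$L_G(b^g(I))+g(b^g(I))\le V_g(I)\le V_g(G)+o_P(n).$$
Now apply (4.2) on $G$. ∎

#### 4.1.3 From residuals to coefficients

**Lemma 3.** *Let $f$ be regular, and let $g$ be a deterministic sequence of penalties with*
$$\|r^g(G)-r^f(G)\|_G=o_P(\sqrt n).\tag{4.3}$$
*Then all minimizers of $L_{[n_0]}+g$ over $\mathbb R^p$ are, uniformly, within $o_P(\sqrt p)$ of $\hat x_f$.*

*Proof.* Put
$$r=r^f(\{0,\dots,n\}),\qquad r'=r^g(\{0,\dots,n_0\}),\qquad r^\circ=r^f([n]).$$
By (R1), with probability tending to one $\hat x_f\in\mathcal B$, and then $r^\circ$ is its residual vector. By Lemma 2 and (4.3), there is a deterministic sequence $t_n\to0$ such that
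$$\|r-r^\circ\|_G+\|r'-r^\circ\|_G=o_P(t_n\sqrt n).$$
Together with (R2), this shows that all but $o_P(n)$ indices $i\in G$ satisfy
$$|r_i^\circ|>t_n\ge\max\{|r_i-r_i^\circ|,\ |r_i'-r_i^\circ|\}.$$
At these indices $r_ir_i'>0$. Also $n_0-|G|=o_P(n)$. Residuals are unique, so the pairs $(r_i,r_i')$ for $0\le i\le n_0$ are exchangeable. Hence
$$\mathbb P(r_0r_0'\le0)\to0.\tag{4.4}$$

Fix $K,\zeta>0$. Let $\Omega$ be the event that $\|\hat x_f\|\le K\sqrt p$ and some minimizer $b'$ of $L_{[n_0]}+g$ over $\mathcal B$ satisfies $\|b'-\hat x_f\|\ge\zeta\sqrt p$. This event depends only on observations $1,\dots,n$. Condition on them, suppose $\Omega$ holds, and fix such a $b'$. For large $n$ we have $\hat x_f\in\mathcal B$. Put
$$u=a_0^\top(\hat x_f-x),\qquad u'=a_0^\top(b'-x).$$
Lemma 1, applied to both constrained problems, gives
$$r_0(z_0-u)\ge r_0^2,\qquad r_0'(z_0-u')\ge (r_0')^2.$$
Consequently $r_0r_0'\le0$ whenever $z_0$ lies between $u$ and $u'$.

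By (4.1) and Markov's inequality, there is a constant $K'$ such that $|u-u'|\ge c\zeta$ and $|u|\le K'$ with conditional probability at least $c/2$. By Assumption 3, intervals of length $c\zeta$ in a fixed bounded set have noise probability bounded below. Since $z_0$ is independent of $(u,u')$,
$$\mathbb P(r_0r_0'\le0)\ge c(K,\zeta)\,\mathbb P(\Omega).$$
Thus $\mathbb P(\Omega)\to0$ by (4.4). In view of (R1), all minimizers over $\mathcal B$ are within $o_P(\sqrt p)$ of $\hat x_f$.

Since $R\to\infty$, with probability tending to one they all lie in the interior of $\mathcal B$. By convexity, they are then exactly the minimizers over $\mathbb R^p$. ∎

#### 4.1.4 Concentration of a truncated problem

It remains to construct penalties that satisfy (4.3). To handle heavy tails, define
$$\tilde L(b)=\sum_{i\in G}\min\{\ell_i(b),n^{1/4}\},\qquad T_h=\min_{\mathcal B}(\tilde L+h).$$
For every penalty $h$ we have $T_h\le V_h(G)\le\|y\|^2/2$.

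**Lemma 4.** *(i) Over any deterministic family of at most $\exp(C\log^2n)$ penalties, $\max_h|T_h-\mathbb ET_h|=o_P(n)$.*

*(ii) Let $g$ be a deterministic sequence of penalties. Then $T_h\ge V_h(G)-o_P(n)$, uniformly over all penalties $h$, possibly data-dependent, for which $b^g(G)$ minimizes $L_G+h$ over $\mathcal B$.*

*Proof.* (i) Changing one observation changes $T_h$ by at most $n^{1/4}$. McDiarmid's inequality and a union bound give a maximal deviation $O_P(n^{3/4}\log n)$.

(ii) Write $\hat b=b^g(G)$ and $r=r^g(G)$. For $i\in G$, Lemma 1 gives
$$|r_i|\le|y_i-a_i^\top b^g(G\setminus\{i\})|.$$
Hence $\mathbb E\sum_{i\in G}|r_i|^s\le CR^sn$ by (4.1). By Theorem 6, the submatrix $A_G$ with rows in $G$ satisfies $\mathbb E\|A_G\|^2\le C\log^3n$.

Let $b$ attain $T_h$, and put $J=\{i\in G:\ell_i(b)>n^{1/4}\}$. Then $|J|\le n^{-1/4}\|y\|^2$. By Hölder's inequality, uniformly in $h$,
$$\|r_J\|^2\le|J|^{1-2/s}\Big(\sum_{i\in G}|r_i|^s\Big)^{2/s}=O_P\big(R^2n^{1-(1-2/s)/4}\big).$$
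Convexity of $\ell_i$ and optimality of $\hat b$ give
$$\ell_i(b)\ge\ell_i(\hat b)-r_ia_i^\top(b-\hat b),\qquad h(b)\ge h(\hat b)+\sum_{i\in G}r_ia_i^\top(b-\hat b).$$
Sum the first inequality over $G\setminus J$ and add the second. This yields
$$T_h\ge V_h(G)-\tfrac12\|r_J\|^2-2R\sqrt p\,\|A_G\|\,\|r_J\|=V_h(G)-o_P(n).\qquad∎$$

#### 4.1.5 Construction of the weights

For $\theta\in\mathcal K$, define
$$f^*(\theta)=\max_{b\in\mathcal B}\{\|b\|_\theta-f(b)\}.$$
This function is finite and coordinatewise nondecreasing. Choose the deterministic vector
$$\lambda\in\arg\max_{\theta\in\Lambda}\{\mathbb ET_\theta-f^*(\theta)\}.$$

Let $\hat b=b^f(G)$ and $\hat\lambda=(A_G^\top r^f(G))^\downarrow$. Apply Lemma 5 to the symmetric penalty that equals $f$ on $\mathcal B$ and $\infty$ elsewhere. It shows that $\hat b$ minimizes $L_G+\|\cdot\|_{\hat\lambda}$, and that
$$V_{\hat\lambda}(G)-f^*(\hat\lambda)=V_f(G).\tag{4.5}$$

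With probability tending to one, $\hat\lambda_1\le\|A_G\|\,\|y\|\le n^2$. Lemma 6 then provides $\theta\in\Lambda$ with $\theta\le\hat\lambda$ and
$$T_{\hat\lambda}\le(1+5\epsilon)(T_\theta+n^{-3}Rp)=T_\theta+o_P(n).$$
It follows that
$$\begin{aligned}
V_\lambda(G)-f^*(\lambda)&\ge T_\lambda-f^*(\lambda)\\
&\ge T_\theta-f^*(\theta)-o_P(n)\\
&\ge T_{\hat\lambda}-f^*(\hat\lambda)-o_P(n)\\
&\ge V_f(G)-o_P(n).
\end{aligned}$$
The second line uses Lemma 4(i), (2.1) and the choice of $\lambda$. The third uses the preceding display and $f^*(\theta)\le f^*(\hat\lambda)$. The last uses Lemma 4(ii) and (4.5). Therefore
$$L_G(\hat b)+\|\hat b\|_\lambda\le V_f(G)+f^*(\lambda)\le V_\lambda(G)+o_P(n).$$
By (4.2), the penalty $\|\cdot\|_\lambda$ satisfies (4.3). Lemma 3 proves part (a).

#### 4.1.6 Construction of the separable penalty

Keep this $\lambda$. We use $\theta^+$ from Lemma 6, and the separable penalty $h_t$ and the number $w(t)$ from Lemma 7. Choose $t$ to minimize $\mathbb ET_{h_t}+w(t)$ over $\{\theta^+:\theta\in\Lambda\}$.

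Now let $\hat b=b^\lambda(G)$. Apply Lemma 6 to $\hat b^\downarrow$ to obtain $\theta$, and put $\hat t=\theta^+$. Testing the inequality of Lemma 6 on vectors of zeros and ones shows that the partial sums of $\hat t$ dominate those of $\hat b^\downarrow$. Hence, by Lemma 7 and $\lambda_1\le n^2$,
$$h_{\hat t}(\hat b)+w(\hat t)\le\langle\lambda,\hat t\rangle\le(1+5\epsilon)(\|\hat b\|_\lambda+p/n)=\|\hat b\|_\lambda+o_P(n).$$
Use Lemma 4(ii) with $g=h=h_t$, then Lemma 4(i), then the last display:
$$V_{h_t}(G)+w(t)\le T_{h_t}+w(t)+o_P(n)\le T_{h_{\hat t}}+w(\hat t)+o_P(n)\le V_\lambda(G)+o_P(n).$$
Since $\|\cdot\|_\lambda\le h_t+w(t)$, the vector $b^{h_t}(G)$ minimizes $L_G+\|\cdot\|_\lambda$ over $\mathcal B$ up to $o_P(n)$. By (4.2) and Section 4.1.5, $h_t$ satisfies (4.3). Lemma 3 proves part (b). ∎

### 4.2 Proof of Proposition 1 and the bridge case of Theorem 5

Let $r_1$ be the first residual of $\hat x_f$, and $e_1$ its leave-one-out version. By exchangeability, (R2) is equivalent to $\mathbb P(|r_1|\le t_n)\to0$. The variable $e_1-z_1$ is independent of $z_1$, whose distribution function is uniformly continuous. So (R2) follows from any bound of the form
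$$|e_1|\le O_P(1)\,(|r_1|+|r_1|^\alpha),\qquad\alpha>0\text{ fixed}.\tag{4.6}$$

*Cases (i) and (ii).* Lemma 1 gives (4.6). Condition (R1) follows from $\mu\|\hat x_f\|^2\le\|y\|^2$ in case (i), and from $\|A\hat x_f\|\le2\|y\|$ in case (ii).

*Case (iii).* Use the notation of Lemma 1, with $a=a_i$, $\Delta=b-b^-$ and $D=|a^\top\Delta|=|e-r|$. The second derivative of $|u|^q$ is $q(q-1)|u|^{q-2}$. The monotonicity argument in Lemma 1 therefore gives
$$W:=\sum_{j:\Delta_j\ne0}\frac{\Delta_j^2}{(|b_j^-|+|\Delta_j|)^{2-q}}\le C|r|D.$$
By Cauchy–Schwarz, the coordinates with $|\Delta_j|\le|b_j^-|$ contribute at most $(2W\sum_ja_j^2|b_j^-|^{2-q})^{1/2}$ to $D$. On the remaining coordinates $\sum|\Delta_j|^q\le2W$, so they contribute at most $\|a\|(2W)^{1/q}$. Hence
$$D\le\xi\big\{(|r|D)^{1/2}+(|r|D)^{1/q}\big\},\qquad \xi^2=C\sum_ja_j^2\big(1+|b_j^-|^{2-q}\big).$$
The vector $b^-$ is independent of $a$. Comparing its objective value with that of zero gives $\mathbb E\|b^-\|_q^q\le Cn$. Since $2-q\le q$, it follows that $\mathbb E\xi^2\le C$. Solving for $D$,
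$$|e-r|\le4\xi^2|r|+(2\xi)^{q/(q-1)}|r|^{1/(q-1)}.\tag{4.7}$$
This proves (4.6).

For (R1), apply (4.7) to observation $0$ in the sample $\{0,\dots,n\}$. The residual vector is no longer than the response vector, so exchangeability gives $\mathbb Er_0^2\le\mathbb Ey_0^2\le C$. Thus $a_0^\top\hat x_f=O_P(1)$, and the last inequality in (4.1) yields (R1). This proves Proposition 1, and with it Theorem 5 for $1<q\le2$.

*Exponents $q>2$.* Let $b_\mu$ be the estimator with penalty $f+\frac\mu2\|\cdot\|^2$, which is regular by case (i). Subtracting the optimality conditions gives
$$c\|b_\mu-\hat x_f\|_q^q\le\langle\nabla f(b_\mu)-\nabla f(\hat x_f),\,b_\mu-\hat x_f\rangle\le\mu\langle b_\mu,\hat x_f-b_\mu\rangle\le\tfrac\mu4\|\hat x_f\|^2 .$$
For every $v$ we have $(\|v\|^2/p)^{q/2}\le\|v\|_q^q/p$. Since $\gamma_n\|\hat x_f\|_q^q\le\|y\|^2/2$, this shows first that $\|\hat x_f\|=O_P(\sqrt p)$. It then shows that
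$$\|b_\mu-\hat x_f\|^2/p\le\mu^{2/q}O_P(1),$$
uniformly in $\mu$. Apply Theorem 5 to $b_\mu$ for each fixed $\mu$, and let $\mu=\mu_n\to0$ sufficiently slowly. ∎

### 4.3 Proof of Theorem 2

For fixed $b$, put
$$Q(b)=\mathbb E(y_0-a_0^\top b)^2=\sigma_z^2+\tfrac pn\mathrm{PE}(b),\qquad \bar Q(b)=\mathbb E\min\{(y_0-a_0^\top b)^2,\log n\}.$$
Condition on the first $n_0$ observations. By Hoeffding's inequality and (2.1), the average in (2.2) differs from $\bar Q(\tilde x_\lambda)$ by $O_P(n^{-1/4}\log^2n)$, uniformly over $\Lambda$. Since $\bar Q\le Q$,
$$\bar Q(\tilde x)\le\min_{\lambda\in\Lambda}Q(\tilde x_\lambda)+o_P(1).\tag{4.8}$$

The variable $\xi=(y_0-a_0^\top b)^2/Q(b)$ has mean one, and $\mathbb E\xi^{s/2}\le C$ uniformly in $b$. With $K=1+\sup_nQ(0)$, we get
$$\bar Q(b)\ge\min\{Q(b),K\}\;\mathbb E\min\{\xi,K^{-1}\log n\}\ge(1-o(1))\min\{Q(b),K\}.$$

The grid contains a constant weight vector with entries at least $n^2/2$, while $\|A_{[n_0]}^\top y_{[n_0]}\|_\infty=O_P(n)$. So zero is a candidate with probability tending to one, and the right side of (4.8) is at most $K-1+o_P(1)$. We may therefore replace $\bar Q$ by $Q$ in (4.8). This is the first claim.

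The second claim follows from Theorem 5 and $\|\hat x_f\|=O_P(\sqrt p)$. ∎

In Sections 4.4 and 4.5 we apply Theorem 2 conditionally on $x$, to fixed strongly convex penalties. This is allowed because $\|x\|^2/p\to\mathbb EX^2$ almost surely.

### 4.4 Proof of Theorem 3

By Theorem 2, it suffices to find a strongly convex symmetric penalty that improves on $e_{\rm lin}(A)$ by a constant. Write $\mathbb E_A$ for expectation given $A$. Put
$$\gamma=\sigma_z^2/\mathbb EX^2,\qquad H=A^\top A+\gamma I,\qquad S=I-\gamma H^{-1}.$$
The Ridge estimator is
$$\hat x^0=H^{-1}A^\top y=Sx+H^{-1}A^\top z.$$
A direct calculation gives $\mathbb E_A(\hat x^0-x)y^\top=0$. Hence $\hat x^0$ attains $e_{\rm lin}(A)$.

*Step 1: a cumulant identity.* A sub-Gaussian law is determined by its moments. So there is a smallest $k\ge3$ for which the $k$-th cumulant $\chi_k$ of $X$ is nonzero, and $k$ is even by symmetry. Define
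$$u=H^{-1}\Sigma(\hat x^0-x),\qquad U=\gamma H^{-1}\Sigma H^{-1},\qquad B=(S_{jl}^{\,k-1})_{j,l}.$$
Then $u$ equals $-Ux$ plus a linear function of $z$.

Expand $\mathbb E_A[u_j(\hat x_j^0)^{k-1}]$ in joint cumulants, and consider the block containing $u_j$. It contributes zero if its size is one or two, because $u_j$ is centered and uncorrelated with $y$. It contributes zero if its size is between $3$ and $k-1$, because these cumulants of $X$ and of the noise vanish. Only the full block remains. Summing over $j$,
$$\mathbb E_A\sum_ju_j(\hat x_j^0)^{k-1}=-\chi_k\operatorname{tr}(UB).\tag{4.9}$$

*Step 2: the trace is of order $p$.* Let $H_i=H-a_ia_i^\top$ and $\zeta_i=a_i^\top H_i^{-1}a_i$. The Sherman–Morrison formula gives
$$\operatorname{tr}S=\sum_i\frac{\zeta_i}{1+\zeta_i}.$$
By Jensen's inequality,
$$\mathbb E\zeta_i\ge\frac{\mathbb E\operatorname{tr}H_i^{-1}}{\kappa n}\ge\frac{p}{\kappa n\,(\gamma+\mathbb E\|A\|_F^2/p)}\ge c.$$
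Also $\mathbb E\zeta_i^{s/2}\le C$, since $\zeta_i\le\|a_i\|^2/\gamma$. Hence $\mathbb E\operatorname{tr}S\ge cp$.

Deleting one row changes $\operatorname{tr}S$ by at most one. McDiarmid's inequality and the weak law of large numbers now show that, with probability tending to one,
$$\operatorname{tr}S\ge cp,\qquad\|A\|_F^2\le Cp.\tag{4.10}$$
We work on this event.

Since $0\preceq S\preceq I$, the Schur product theorem gives $0\preceq B\preceq I$. Moreover,
$$\operatorname{tr}B\ge p(\operatorname{tr}S/p)^{k-1}\ge cp.$$
Let $P$ project onto the eigenspaces of $A^\top A$ with eigenvalue at most $K$. Then $I-P$ has rank at most $Cp/K$, and $U\succeq\gamma\kappa^{-1}(K+\gamma)^{-2}P$. For a large constant $K$,
$$\operatorname{tr}(UB)\ge\frac{\gamma\,(\operatorname{tr}B-Cp/K)}{\kappa(K+\gamma)^2}\ge cp.\tag{4.11}$$

*Step 3: perturbing the penalty.* Given $A$, the vectors $u$ and $\hat x^0$ are images of $(x,z)$ under matrices of uniformly bounded operator norm. Their coordinates are therefore uniformly sub-Gaussian. Let
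$$\phi(v)=\operatorname{sign}(v)\min\{|v|,K'\}^{k-1}.$$
By (4.9) and (4.11), for a large constant $K'$,
$$-\operatorname{sign}(\chi_k)\,\mathbb E_A\langle u,\phi(\hat x^0)\rangle\ge cp,\tag{4.12}$$
where $\phi$ acts coordinatewise.

For $|t|\le\gamma/(2\|\phi\|_{\rm Lip})$, the function
$$\rho_t(v)=\frac\gamma2v^2+t\int_0^v\phi$$
is even and $\gamma/2$-strongly convex. The estimator with penalty $\sum_j\rho_t(b_j)$ satisfies
$$\hat x^t=\hat x^0-tH^{-1}\phi(\hat x^t).\tag{4.13}$$
Since $\phi$ is bounded and Lipschitz, replacing $\phi(\hat x^t)$ by $\phi(\hat x^0)$ in (4.13) causes an error of norm at most $Ct^2\sqrt p$. Thus
$$\mathbb E_A\mathrm{PE}(\hat x^t)\le e_{\rm lin}(A)-\frac{2t}p\,\mathbb E_A\langle u,\phi(\hat x^0)\rangle+Ct^2 .$$
By (4.12), a small fixed $t$ with sign opposite to that of $\chi_k$ gives $\mathbb E_A\mathrm{PE}(\hat x^t)\le e_{\rm lin}(A)-c$.

*Step 4: concentration.* The map in (4.13) is a contraction with constant at most $1/2$. Hence $F=\mathrm{PE}(\hat x^t)^{1/2}$ is a $C/\sqrt p$-Lipschitz function of $(x,z)$ that vanishes at zero, uniformly in $A$.

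Let $F_M$ be its value when all inputs are clipped to $[-M,M]$. Then $\mathbb E_A(F-F_M)^2\to0$ as $M\to\infty$, uniformly in $n$ and $A$, and $F_M\le CM$.

Let $m$ be a conditional median of $F_M$. By McDiarmid's inequality, the Hamming distance from the input to each of $\{F_M\le m\}$ and $\{F_M\ge m\}$ is $O_P(\sqrt n)$. So $|F_M-m|=O_P(Mn^{-1/4})$. It follows that $\operatorname{Var}(F\mid A)\to0$ uniformly, and hence
$$\mathrm{PE}(\hat x^t)=\mathbb E_A\mathrm{PE}(\hat x^t)+o_P(1).$$
Theorem 2 completes the proof. ∎

### 4.5 Proof of Theorem 4

Let $Z\sim\mathcal N(0,1)$ be independent of $X$, and put
$$\mathcal R(\eta,\tau)=\mathbb E(\eta(X+\tau Z)-X)^2.$$
Write $\inf_{q,\gamma}e_q(\gamma)=\delta(\tau_0^2-\sigma_z^2)$, with $\tau_0>0$.

*Step 1: the best bridge denoiser.* The proximal map of a bridge penalty is the inverse of $v\mapsto v+\alpha\operatorname{sign}(v)|v|^{q-1}$ for some $\alpha>0$. For $q=1$ this means soft thresholding.

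Take a minimizing sequence $(q,\gamma)$ and the associated proximal maps from Theorem 7(i). Pass to a subsequence on which $q$ converges in $[1,\infty]$. We may assume that $\alpha$ converges in $[0,\infty]$ if the limit of $q$ is finite, and that $\alpha^{-1/(q-1)}$ converges in $[0,\infty]$ otherwise. The maps then converge pointwise to a function $\eta_0$, and dominated convergence gives
$$\mathcal R(\eta_0,\tau_0)=\delta(\tau_0^2-\sigma_z^2).$$
The limit $\eta_0$ is one of the following:

- the identity;
- zero, soft thresholding, or clipping to a bounded interval;
- a bridge proximal map with $1<q<\infty$ and $0<\alpha<\infty$.

*Step 2: the best monotone denoiser.* Put $Y=X+\tau_0Z$ and $m(v)=\mathbb E[X\mid Y=v]$. Define
$$\psi_0(v)=v-m(v)=\mathbb E[\tau_0Z\mid Y=v].$$
Note that $m'(v)=\operatorname{Var}(X\mid Y=v)/\tau_0^2>0$.

Let $\psi_*$ be the projection of $\psi_0$, in $L^2$ of the law of $Y$, onto the cone of nondecreasing functions. It is odd, by uniqueness of the projection. Set $\eta_*(v)=v-\psi_*(v)$. Since
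$$\mathcal R(\eta,\tau_0)=\mathcal R(m,\tau_0)+\mathbb E(\eta(Y)-m(Y))^2,$$
the function $\eta_*$ is the unique risk minimizer among those $\eta$ for which $v-\eta(v)$ is nondecreasing.

On the quantile scale, $\psi_*$ is the derivative of the greatest convex minorant of the primitive of $\psi_0$ [1, 12]. It is therefore continuous, equal to $\psi_0$ on the closed contact set, and locally constant off that set. Any positive increment of $\psi_*$ over an interval is thus an increment of $\psi_0$ over a subinterval. As $\psi_0'<1$, the function $\eta_*$ is strictly increasing and 1-Lipschitz.

Orthogonality of the projection onto a cone and Stein's identity give
$$\mathbb E\psi_*^2=\mathbb E\psi_*\psi_0=\tau_0^2\,\mathbb E\psi_*'.$$
Consequently,
$$\mathcal R(\eta_*,\tau_0)=\mathbb E(\tau_0Z-\psi_*(Y))^2=\tau_0^2\,\mathbb E\eta_*'(Y).\tag{4.14}$$

*Step 3: the two denoisers differ.* Suppose $\eta_0=\eta_*$. The identity is excluded because linear shrinkage has smaller risk. Zero, soft thresholding and clipping are excluded because they are not strictly increasing.

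In the remaining case $v-\eta_0(v)$ is strictly increasing. The contact set is then all of $\mathbb R$, so $m=\eta_0$. Now $m=\tau_0^2\Phi'/\Phi$, where
$$\Phi(v)=\mathbb E\exp\{(vX-X^2/2)/\tau_0^2\}$$
is entire. Hence $m$ is meromorphic on $\mathbb C$. Since $m(0)=0$ and $m'(0)>0$, its inverse $v+\alpha\operatorname{sign}(v)|v|^{q-1}$ is analytic near zero. This forces $q$ to be an even integer. By analytic continuation,
$$m(v)+\alpha\,m(v)^{q-1}=v\qquad\text{on }\mathbb C.$$
If $q\ge4$, this gives $|m(v)|\le C(1+|v|)^{1/3}$. Then $m$ has no poles and is constant by Liouville's theorem, which is impossible.

If $q=2$, then $m$ is linear. The logarithmic derivative of the density of $Y$ is $(m(v)-v)/\tau_0^2$, so $Y$ is Gaussian. Then $X$ is Gaussian, contrary to Assumption 4.

We conclude, using (4.14), that
$$\mathcal R(\eta_*,\tau_0)<\delta(\tau_0^2-\sigma_z^2),\qquad\mathbb E\eta_*'(X+\tau_0Z)<\delta.\tag{4.15}$$

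*Step 4: a strongly convex penalty.* Put $\eta(v)=(1-t)\eta_*(v)+tv/2$. Both $\mathcal R(\eta,\tau)$ and
$$\mathbb E\eta'(X+\tau Z)=\tau^{-1}\mathbb E[Z\eta(X+\tau Z)]$$
are continuous in $(t,\tau)$. So (4.15) holds with $(\eta,\tau)$ in place of $(\eta_*,\tau_0)$, for some $t\in(0,1)$ and $\tau<\tau_0$. Set
$$e=\delta(\tau^2-\sigma_z^2)<\inf_{q,\gamma}e_q(\gamma).$$

If $e\ge\mathbb EX^2$, the result follows because zero is a candidate in Theorem 2. Otherwise, the intermediate value theorem gives $\nu\in(0,1)$ such that $\bar\eta=\nu\eta$ satisfies $\mathcal R(\bar\eta,\tau)=e$. Define
$$\beta=\big(1-\delta^{-1}\mathbb E\bar\eta'(X+\tau Z)\big)^{-1}>0,\qquad \rho(v)=\beta^{-1}\int_0^v\big(\bar\eta^{-1}(w)-w\big)\,dw .$$
The slopes of $\bar\eta$ lie in a compact subinterval of $(0,1)$. Hence $\rho$ is even and strongly convex, with a Lipschitz derivative.

By construction $\operatorname{prox}_{\beta\rho}=\bar\eta$, and $(\tau,\beta)$ solves (4.16). By Theorem 7(ii), the estimator with penalty $\sum_j\rho(b_j)$ has limiting MSE $e$. Theorem 2 gives $\|\tilde x-x\|^2/p\le e+o_P(1)$. ∎

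### 4.6 Basic properties of the sorted $\ell_1$ norm

Let $S_k(b)$ be the sum of the $k$ largest $|b_j|$, with $S_0=0$.

**Lemma 5.** *Let $f$ be a symmetric penalty, and let $\hat b$ minimize $L_I+f$. Put $v=-\nabla L_I(\hat b)$ and $\hat\lambda=v^\downarrow$. Then $\hat b$ minimizes $L_I+\|\cdot\|_{\hat\lambda}$ and maximizes $\|\cdot\|_{\hat\lambda}-f$.*

*Proof.* Since $v\in\partial f(\hat b)$, the point $\hat b$ maximizes $\langle v,b\rangle-f(b)$. By the rearrangement inequality, $\langle v,b\rangle\le\|b\|_{\hat\lambda}$, with equality after a signed permutation of $b$. Symmetry of $f$ therefore gives
$$\langle v,\hat b\rangle-f(\hat b)=\sup_b\{\|b\|_{\hat\lambda}-f(b)\}.$$
It follows that $\langle v,\hat b\rangle=\|\hat b\|_{\hat\lambda}$. This proves the second claim. It also shows that $v$ is a subgradient of $\|\cdot\|_{\hat\lambda}$ at $\hat b$, which proves the first. ∎

**Lemma 6.** *For $\theta\in\Lambda$, put $\theta^+=(1+5\epsilon)(\theta+n^{-3}\mathbf 1)$. For every $u\in\mathcal K$ with $u_1\le n^2$, there is $\theta\in\Lambda$ such that $\theta\le u$ coordinatewise and $\|b\|_u\le\|b\|_{\theta^+}$ for all $b$.*

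*Proof.* Divide $[p]$ into the blocks on which $\lfloor\log j/\log(1+\epsilon)\rfloor$ is constant. Let $\bar u_j$ be the value of $u$ at the last index of the block containing $j$. We claim that
$$\|b\|_u\le(1+2\epsilon)\|b\|_{\bar u}.$$
By linearity, it suffices to take $u=\mathbf 1_{[k]}$. Then $\bar u=\mathbf 1_{[k']}$, where $k'\ge1$ is the last block end not exceeding $k$. If $k'<k$, then $k'+1$ and $k+1$ lie in the same block, so $k\le(1+2\epsilon)k'$. The claim follows from $S_k(b)\le(k/k')S_{k'}(b)$.

Obtain $\theta$ by rounding $\bar u$ down to the values allowed in $\Lambda$. Then $\bar u_j\le(1+\epsilon)\theta_j+n^{-3}$. Finally, $(1+2\epsilon)(1+\epsilon)\le1+5\epsilon$. ∎

**Lemma 7.** *Fix $\lambda\in\mathcal K$, and put $d_j=\lambda_j-\lambda_{j+1}$ with $\lambda_{p+1}=0$. For $t\in\mathcal K$, define*
$$h_t(b)=\sum_{i=1}^p\sum_{j=1}^pd_j(|b_i|-t_j)_+,\qquad w(t)=\sum_{j=1}^pjd_jt_j .$$
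*Then $\|b\|_\lambda\le h_t(b)+w(t)$. If $S_k(b)\le S_k(t)$ for all $k$, then $h_t(b)+w(t)\le\langle\lambda,t\rangle$.*

*Proof.* We have $\|b\|_\lambda=\sum_jd_jS_j(b)$ and
$$\sum_i(|b_i|-t_j)_+=\max_{0\le k\le p}\{S_k(b)-kt_j\}.$$
Taking $k=j$ gives the first claim. Under the second hypothesis, the maximum is at most $\max_k\{S_k(t)-kt_j\}=S_j(t)-jt_j$. Multiply by $d_j$ and sum over $j$. ∎

### 4.7 Reference materials

**Theorem 6 (Matrix Chernoff inequality [19]).** *If $M_i$ are independent positive semidefinite $p\times p$ matrices with $\|M_i\|\le K$, then*
$$\mathbb E\Big\|\sum_iM_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EM_i\Big\|+K\log p.$$

The next result is used only for Theorem 4.

**Theorem 7 (State evolution).** *In the setting of Theorem 4, let $f(b)=\sum_j\rho(b_j)$, and write $\operatorname{prox}_{\beta\rho}(v)=\arg\min_w\{\frac12(v-w)^2+\beta\rho(w)\}$. Consider the following equations in $\tau,\beta>0$:*
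$$\tau^2=\sigma_z^2+\frac1\delta\,\mathcal R(\operatorname{prox}_{\beta\rho},\tau),\qquad 1=\beta\Big(1-\frac1\delta\,\mathbb E\operatorname{prox}_{\beta\rho}'(X+\tau Z)\Big).\tag{4.16}$$

*(i) [2, 20] If $\rho(v)=\gamma|v|^q$ with $q\ge1$ and $\gamma>0$, then $\|\hat x_f-x\|^2/p$ converges in probability to $e_q(\gamma)=\delta(\tau^2-\sigma_z^2)$, for a solution $(\tau,\beta)$ of (4.16).*

*(ii) [7, 8, 18] If $\rho$ is strongly convex with a Lipschitz derivative, and $(\tau,\beta)$ solves (4.16), then $\|\hat x_f-x\|^2/p\to\delta(\tau^2-\sigma_z^2)$ in probability.*
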